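# Termination of Polynomial Random Walks under Polynomial Guards: All Inputs versus One Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial random walk is a loop that increments a counter $n$, tosses a coin, and adds one of two polynomials in $n$ to a variable $y$. Winkler and Kovács gave a sufficient condition for positive almost-sure termination (PAST) of such loops under the guard $y>0$, and asked for hardness results. We allow arbitrary polynomial guards in $n$ and $y$. We assume that all coefficients and the coin bias are rational, and that the difference of the two polynomials has degree $d\ge1$.

We show that almost-sure termination (AST) *on all inputs* is decidable for this whole class, whereas AST and PAST *on a given input* are undecidable for every fixed loop body in it. The decision procedure rests on a sharp threshold for the width of a moving window that the walk cannot avoid. If no part of the exit region has exactly the threshold width, we also determine which moments of the runtime are finite on all inputs. For such guards and each fixed $d$, PAST on all inputs is decidable.

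## 1 Introduction

A probabilistic loop is AST if it stops with probability one, and PAST if its expected runtime is finite. Both properties are undecidable in general [12], and the known decision procedures concern special classes with linear guards [10,14]. Winkler and Kovács [21] singled out loops whose steps grow polynomially, so that noise can force termination even against the drift. They proved PAST for the guard $y>0$ under degree conditions, and named the hardness of deciding PAST as an open direction. *This paper keeps their loop bodies, admits any polynomial guard, and shows that the answer depends on whether one input or all inputs are considered.*

```
while guard(n, y):
    n ← n + 1
    y ← y + n  ⊕_{1/2}  y − n
```

| guard | AST on all inputs | PAST on all inputs |
|---|---|---|
| $y^{10}>n^7$ | no | no |
| $y^4>n^3$ | yes | not settled here |
| $y^{10}>n^8$ | yes | yes |
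| $4y^2<3n^3$ | yes | yes |
| $y^2<n^3$ | yes | no |

**Fig. 1.** One loop body under five guards.

Figure 1 shows how sensitive the problem is. In the first three rows the loop stops in a window around $0$. In each of them, the walk without its guard has infinitely many expected visits to the window. Nevertheless the first loop can run forever with positive probability. Moreover, under a suitable polynomial guard, the same body simulates a universal machine.

*Our approach.* For large $n$, the states that violate the guard form finitely many bands between algebraic curves. A band may be much narrower than one step, and the walk then usually jumps over it. Visits to such a band come in clusters. We estimate the cluster size up to constants, and this tells us which bands are unavoidable (Section 3). The bands that stop the walk cut the plane into cells, and each cell has an eigenvalue that governs the runtime (Section 4).

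A particular input raises a further question, namely which cells it can reach. We show that narrow corridors in the guard can hide an arbitrary computation in this question (Section 5).

*Our contributions.* All results assume rational data and $d\ge1$. Proofs are in the Appendix.

- We characterize AST on all inputs and show that it is decidable, for every Boolean combination of polynomial inequalities as guard (Theorem 1).
- For guards without a *critical* band (Definition 1), we determine exactly which moments of the runtime are finite on all inputs (Theorem 2). For these guards and each fixed $d$, PAST on all inputs is decidable (Theorem 3). We do not obtain a single algorithm for all $d$.
- For *every* loop body, AST and PAST on a given input are undecidable, already when the guard is one polynomial inequality (Theorem 4).

## 2 Polynomial Random Walks with Polynomial Guards

### 2.1 Programming Model

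We consider loops

$$\textbf{while }\mathcal G(n,y):\qquad n\gets n+1;\qquad y\gets y+q_1(n)\ \oplus_p\ y+q_2(n).$$

The left branch has probability $p\in\mathbb Q\cap(0,1)$. We assume $q_1,q_2\in\mathbb Q[n]$ and $d:=\deg(q_1-q_2)\ge1$. The guard $\mathcal G$ is a Boolean combination of polynomial inequalities over $\mathbb Q$. An *input* is a pair $(n_0,y_0)\in\mathbb N\times\mathbb Q$. The *stopping time* $T$ is the value of $n$ on exit, so the runtime is $T-n_0$.

Subtract from $y$ the polynomial $\sum_{j\le n}(pq_1(j)+(1-p)q_2(j))$, and divide by the leading coefficient of $q_1-q_2$. The guard remains polynomial, and the walk becomes

$$Y_n=Y_{n-1}+q(n)\xi_n .$$

Here $q$ is monic of degree $d$, and the $\xi_n$ are independent, equal to $1-p$ with probability $p$ and to $-p$ otherwise. We use these coordinates until Section 5, and we let $Y_n$ continue after time $T$. Put

$$\kappa=d+\tfrac12,\qquad \sigma_n=\sqrt{\tfrac{p(1-p)}{2d+1}}\;n^{\kappa},\qquad X_n=Y_n/\sigma_n .$$

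Then $X_n$ converges in law to a standard normal variable. We write $\mathbb P_{m,y}$ for the law of the walk started at $Y_m=y$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the loop, but not on time or on the starting state.

### 2.2 Exit Bands

By cylindrical algebraic decomposition [1], for large $n$ the set $\{y:\neg\mathcal G(n,y)\}$ is a union of a fixed number of disjoint intervals. Their endpoints $f(n)\le g(n)$ are algebraic functions or $\pm\infty$. We call these moving intervals *bands*.

A nonzero real algebraic function has a Puiseux expansion $cn^a(1+O(n^{-\epsilon}))$, which may be differentiated termwise. We call $a\in\mathbb Q$ its *order*, and give the zero function order $-\infty$. The *position* of a band is $[u_-,u_+]$, where $u_-=\lim f(n)/\sigma_n$ and $u_+=\lim g(n)/\sigma_n$. These limits are algebraic numbers or $\pm\infty$. Bands, orders and positions are computable from the loop.

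**Definition 1 (Types of bands).** A band is *thick* if $u_-<u_+$, *far* if $u_-=u_+=\pm\infty$, and *thin* otherwise. For a thin band, let $a\le\kappa$ be the order of $f$, let $b$ be the order of $g-f$, and put

$$b^*=\min\{\,d-\tfrac14,\ 2d-a\,\}.$$

The band is *subcritical*, *critical* or *supercritical* according as $b<b^*$, $b=b^*$ or $b>b^*$. A *wall* is a thick or supercritical band.

Note that $d-\frac12\le b^*\le d-\frac14$. A critical band is therefore polynomially narrower than a single step.

## 3 Hitting Thin Bands

Throughout this section $N$ is sufficiently large. We first estimate the distribution of the walk on scales below its step size.

**Lemma 1 (Local estimates).** *Let $N\le m<m+k\le5N$ and $N^{-3/4}\le\delta\le1$. Let $J$ be an interval of length $\delta N^d$.*

1. $\mathbb P(Y_{m+k}-Y_m\in J)\lesssim k^{-1/2}\big(\delta+\min\{1,\delta Nk^{-3/2}\}\big)$.
2. *If $k\ge N^{3/4}$ and $J$ is within distance $A\sqrt k\,N^d$ of $0$, then this probability is at least $c_A\,\delta k^{-1/2}$, with $c_A>0$.*

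A *strip* is a moving interval $B_n$ with endpoints $f(n)$ and $f(n)+cn^b$. Here $f$ is algebraic of order $a\le\kappa$, $c>0$, and $d-\frac35\le b\le d-\frac15$. Strips are classified like thin bands. For large $n$, the following inclusions hold.

- Each subcritical band lies in a subcritical strip.
- Each critical or supercritical band contains a strip of the same type and position.
- A thick band contains a supercritical strip at every position in $(u_-,u_+)$.

Around time $N$, and in units of one step, a strip has width of order $\delta=N^{b-d}$ and speed at most of order $\omega=N^{a-d-1}$. Set

$$L=\min\{(\delta N)^{2/3},\ \delta/\omega\}.$$

Since $p$ is rational, the unweighted sum of the $\xi_n$ keeps returning to zero. These returns bring the walk back to the strip for about $L$ steps. After that, either the growth of $q$ or the motion of the strip has destroyed the alignment. So one expects clusters of about $\sqrt L$ visits, out of $\delta\sqrt N$ expected visits in $[N,2N]$. We have

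$$\delta^2N/L=N^{\max\{\frac43(b-d+\frac14),\ b-2d+a\}},\tag{1}$$

and this exponent has the sign of $b-b^*$. The next two lemmas make the picture precise.

**Lemma 2 (Cluster size).** *Let $b\ge b^*$, $m\in[N,3N]$, $y\in B_m$ and $K\le N$. Then*

$$\sum_{k=0}^K\mathbb P_{m,y}(Y_{m+k}\in B_{m+k})\lesssim\sqrt L+\delta\sqrt K .$$

**Lemma 3 (Hitting probabilities).**

1. *Let $b\ge b^*$, $N^{3/4}\le K\le N$ and $\delta^2K\ge L$. If $|y-f(N)|\le A\sqrt K N^d$, then under $\mathbb P_{N,y}$ the strip is visited during $[N+K,N+2K]$ with probability at least $c_A>0$.*
2. *Let $b<b^*$. There is $\epsilon_0>0$ such that, for all $y$ and all $\eta\in(0,1]$, under $\mathbb P_{N,y}$ the strip is visited during $[(1+\eta)N,4N]$ with probability at most $C_\eta N^{-\epsilon_0}$.*

## 4 Termination on All Inputs

### 4.1 Deciding AST

**Theorem 1 (AST on all inputs).** *A loop as in Section 2.1 is AST on all inputs if and only if it has a wall or a critical band. This property is decidable.*

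*Example 1.* In Figure 1 we have $d=1$. For the first three guards $b^*=\frac34$, and $b$ equals $\frac7{10}$, $\frac34$ and $\frac45$ respectively. A window that moves quickly can be narrower. The guard $(y^2-n^3)^2>n^4$ has two bands with $a=\frac32$ and $b=b^*=\frac12$, so this loop is also AST on all inputs.

**Corollary 1 (Upper bound for one input).** *For each such loop, the set of inputs on which it is AST is in $\Pi^0_1$.*

### 4.2 Moments of the Stopping Time

For an open interval $I$, let $\nu(I)$ be the lowest Dirichlet eigenvalue of $-\frac{d^2}{dx^2}+\frac{x^2}4-\frac12$ on $I$. Multiplying the positive eigenfunction by $e^{x^2/4}$ gives an entire function $H_I$ with

$$H''-xH'+\nu H=0,\qquad \nu=\nu(I).\tag{2}$$

It is positive on $I$ and vanishes at the finite endpoints. We use the following standard facts from Sturm–Liouville theory and [16].

- $\nu(\mathbb R)=0$. The value $\nu(I)$ is continuous in the finite endpoints and strictly decreases when $I$ is enlarged.
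- $\nu(I)\ge\pi^2/|I|^2+\inf_Ix^2/4-1/2$.
- If $I=(u,\infty)$, we may take $H_I=e^{x^2/4}D_\nu(x)$, with $D_\nu$ the parabolic cylinder function. Then $H_I\sim x^\nu$ and $H_I^{(j)}=O(x^{\nu-j})$ as $x\to\infty$. Left half-lines are symmetric.

**Lemma 4 (Approximate martingales).** *Let $I\neq\mathbb R$, $\nu=\nu(I)$ and $r>0$. Uniformly in $x\in I$,*

$$\mathbb E\big[(n+1)^rH_I(X_{n+1})\mid X_n=x\big]-n^rH_I(x)=n^{r-1}\Big((r-\kappa\nu)H_I(x)+O\big(n^{-1/2}(1+|x|)^\nu\big)\Big).$$

Remove the positions of all walls from $\mathbb R$, and call the remaining components *cells*. Let $\theta_-$ be the minimum of $\kappa\nu(I)$ over all cells $I$, with $\min\emptyset=\infty$. Define $\theta_+\ge\theta_-$ in the same way after also removing the positions of the critical bands.

**Theorem 2 (Moments of the stopping time).** *Let $r>0$.*

1. *If $r<\theta_-$, then $\mathbb E(T^r)<\infty$ on all inputs.*
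2. *If $r\ge\theta_+$, then $\mathbb E(T^r)=\infty$ on some input.*

*In particular, if there is no critical band, then $\theta_-=\theta_+=:\theta$, and the loop is PAST on all inputs if and only if $\theta>1$.*

*Example 2.* We have $\nu((0,\infty))=1$, with $H(x)=x$. Hence $\theta=\frac32$ in the third row of Figure 1. In the last two rows the only cell is $(-\frac32,\frac32)$ and $(-\sqrt3,\sqrt3)$ respectively. The even solution of (2) for $\nu=1/\kappa=\frac23$ is

$$1-\tfrac{x^2}3-\tfrac{x^4}{27}-\tfrac{x^6}{243}-\cdots .$$

It decreases on $[0,\infty)$, is about $0.003$ at $\frac32$, and is negative at $\sqrt3$. This gives the two verdicts.

### 4.3 Deciding PAST

We must compare each $\nu(I)$ with $1/\kappa=2/(2d+1)$. Numerical approximation does this unless the two numbers are equal. For bounded cells, transcendence theory excludes equality.

**Lemma 5 (No ties in bounded cells).** *Let $\nu\in\mathbb Q\setminus\mathbb Z$. No nonzero solution of (2) vanishes at two distinct real algebraic numbers.*

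**Theorem 3 (PAST on all inputs).** *For each fixed $d\ge1$, PAST on all inputs is decidable for loops as in Section 2.1 without critical bands. A single algorithm works for all $d$ if, in addition, all cells are bounded.*

The first statement is non-constructive in one respect. The algorithm depends on whether one particular zero of $D_{2/(2d+1)}$ is algebraic, and we do not know this.

## 5 Termination on One Input

**Theorem 4 (Undecidability).** *Fix any $q_1,q_2,p$ as in Section 2.1.*

1. *There is $G\in\mathbb Q[n,y]$ such that, under the guard $G>0$, the set of inputs on which the loop is AST is $\Pi^0_1$-complete. The set of inputs on which it is PAST is $\Pi^0_1$-hard.*
2. *Fix also $y_0$. Given $G$, it is undecidable whether the loop with guard $G>0$ is AST on the input $(0,y_0)$. The same holds for PAST.*

The guard will confine the walk to corridors in which it must follow a computation or stop. If the computation halts, a passage opens into a region where the walk can survive forever.

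### 5.1 Tracks and Switches

We use different coordinates here. Exchange the branches if necessary, so that $p\ge\frac12$. Subtract $\sum_{j\le n}q_2(j)$ from $y$ and rescale. Each iteration then reads a random letter: the letter $1$ has probability $p$ and adds $q(n)$, and the letter $0$ adds nothing.

Let $P$ be a polynomial with $P(n+3)-P(n)=q(n+1)$. Choose the scale so that $P\in\mathbb Z[n]$ has positive leading coefficient, and consider only integer values of $y$. Write $q(n)=3\gamma n^d+\cdots$.

Call the curve $y=P(n+i)$ *level $i$*. The letter $0$ lowers the level by one, and the letter $1$ leads from level $0$ to level $2$. So repeating the word $100$ cycles through the levels $0,2,1$. The *effect* of a word $w$ whose length is divisible by $3$ is the change that it causes in $y-P(n)$. This is a polynomial in the starting time $n$.

**Lemma 6 (Switching words).** *There are an integer $\lambda>4\gamma$ and words $w_+,w_-$ with effects $\lambda n+\mathrm{const}$ and $-\lambda n+\mathrm{const}$.*

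*Track A* consists of the curves $P(n+i)$, and *track B* of the curves $P(n+i)-\lambda n$, for $i=0,1,2$. The word $w_-$ leads from level $0$ of A to level $0$ of B, up to a constant, and $w_+$ leads back.

A letter $e$ turns a curve $F(n)$ into $F(n-1)+eq(n)$. Let $\mathcal F\subset\mathbb Z[n]$ consist of the six track curves and all curves passed during these two switches. We keep one representative of each curve modulo constants. The *tube* of $F$ is the set $|y-F(n)|\le n/4$.

Choose $K$ so that, for large $n$, no step from a tube of $\mathcal F$ reaches the *free region* $y\ge P(n)+Kn^d$. Choose $s$ so that the word $1^s$ leads from the tube of $P$ into the free region. Extend $\mathcal F$ to $\mathcal F'$ by the curves passed while reading $1^s$ from $P$, again modulo constants. In the tube of $F\in\mathcal F'$ we use the coordinates

$$\alpha=y-F(n),\qquad \beta=\lambda n-\alpha .$$

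**Lemma 7 (Steps between tubes).** *There is $R_0$ such that the following holds for large $n$. The tubes of $\mathcal F'$ are disjoint, and a step between two of them changes $\alpha$ and $\beta$ by at most $R_0$. A step between two track tubes stays on its track and follows the cycle $100$. On A it keeps $\alpha$ and adds $\lambda$ to $\beta$. On B it keeps $\beta$ and adds $\lambda$ to $\alpha$.*

### 5.2 Simulating a Machine

We use Conway's encoding [7] of a universal two-counter machine. A configuration is a number $x=2^{c_1}3^{c_2}5^j\pi$, where the prime $\pi>5$ names the control state and $j$ is arbitrary. Each instruction multiplies $x$ by a rational number that is determined by $x$ modulo a fixed $m$. An extra power of $5$ makes every multiplier exceed $1$, and unused residues get the multiplier $5$.

This gives a map $\chi:\mathbb N\to\mathbb N$ with $\chi(x)=r_ix$ for $x\equiv i\pmod m$, where all $r_i>1$. It also gives a set of *halting* residues. Call $x\ge1$ *live* if its orbit contains no number with a halting residue. Liveness is $\Pi_1^0$-hard, and it remains so for $x$ above any fixed bound.

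Let $l=\max\{|w_+|,|w_-|,s\}$ and $\bar r=\max_i r_i$. Put

$$R_1=3\lambda+lR_0,\qquad R=2R_1,\qquad M=2R+2R_0+1.$$

Fix a prime $M'>8\lambda Mm\bar r$, and define $\zeta(mt+i)=M't+Mi$ for $0\le i<m$. Then $\zeta(x+1)\ge\zeta(x)+M$. The *gates* of $x$ are the following points of the $(\alpha,\beta)$-plane:

$$\mathsf g_x=(Mx,\zeta(x)),\qquad\text{and, if $x$ has a non-halting residue,}\qquad \mathsf g'_x=(M\chi(x),\zeta(x)).$$

For large $n$, the guard holds in exactly the following states. Distances are in the maximum norm.

- **(G1)** States in the tubes of the two tracks.
- **(G2)** States in a tube of $\mathcal F$ with $(\alpha,\beta)$ within distance $R$ of a gate.
- **(G3)** States in a tube of $\mathcal F'$ within distance $R$ of a gate $\mathsf g_x$, where $x$ has a halting residue.
- **(G4)** States in the free region.

To a large $x$ we associate the input $n_0=\lfloor(Mx+\zeta(x))/\lambda\rfloor$, $y_0=P(n_0)+Mx$.

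**Lemma 8 (Simulation).** *If $x$ is live, the runtime on this input has an exponential tail. Otherwise the loop runs forever with positive probability.*

The Appendix shows that one polynomial inequality expresses (G1)–(G4), which completes the proof of Theorem 4.

## 6 Related Work

Giesl, Giesl and Hark [10] decide termination for constant increments and one affine guard. Meyer and Giesl [14] decide PAST on all inputs for two commuting diagonalizable linear updates and linear guards. The Prob-solvable loops of [15] have a polynomial inequality as guard and are analyzed there by proof rules. Theorem 4 shows that their termination is undecidable already with two variables, one of which is the loop counter.

The closest work is [21]. In its setting, where the guard is $y>0$ and the drift has lower degree than the steps, the tail exponent $d+\frac12$ already follows from Denisov, Sakhanenko and Wachtel [9]. We do not claim that case as new.

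The link between square-root boundaries and equation (2) goes back to Breiman [5]. It was developed for random walks in [11,8], and our use of approximate martingales follows this tradition. Those works treat boundaries that the walk cannot jump over. Theorem 2 also covers bands that it can jump over.

Recurrence and transience of walks with prescribed growing steps are studied in [4,3,20], partly by Fourier estimates related to Lemma 1. We know of no earlier sharp criterion for moving windows such as the threshold $b^*$.

Section 5 uses Conway's encoding [7] and Prouhet-type cancellation of polynomial sums. It also uses Post's observation [18] that backward steps of a deterministic machine do no harm. Lemma 5 combines Beukers' theorem [2] with the standard Goursat–Kolchin argument from differential Galois theory [19].

## 7 Conclusions

For polynomial random walks with rational data and $d\ge1$, polynomial guards make termination on a given input undecidable, while AST on all inputs remains decidable. In the absence of critical bands, the same analysis determines the finite moments of the runtime and decides PAST on all inputs for each fixed $d$.

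Two questions about PAST on all inputs remain open. One is the case of critical bands with $\theta_-\le1<\theta_+$. The other is uniformity in $d$, which would follow if the largest real zero of $D_{2/(2d+1)}$ were always transcendental.

## A Appendix

### A.1 Proofs of the Hitting Estimates

**Proof of Lemma 1.** We may assume that $k$ exceeds a large constant, since otherwise part 1 is trivial. Put $w_j=q(m+j)/N^d$, so that $w_j\asymp1$ and $w_{j+1}-w_j\asymp1/N$. Let $Z=\sum_{j=1}^kw_j\xi_{m+j}$ and $\Phi(t)=\mathbb Ee^{2\pi itZ}$. Write $\|\cdot\|$ for the distance to $\mathbb Z$. From $|\mathbb Ee^{2\pi it\xi}|^2=1-4p(1-p)\sin^2\pi t$ we get

$$|\Phi(t)|\le e^{-c\Sigma},\qquad\Sigma=\sum_j\|tw_j\|^2 .$$

Let $0<|t|\lesssim1/\delta$ and $s=|t|/N=o(1)$. The sequence $tw_j$ is monotone with gaps of order $s$. Hence at most $O((1+ks)(1+\rho/s))$ indices satisfy $\|tw_j\|\le\rho$. For $\rho=c'\min\{1,ks\}$ this count is $O(1+ks+c'k)$, which is at most $k/2$ if $c'$ is small. So $\Sigma\gtrsim k\min\{1,ks\}^2$.

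Also $\|tw_1\|\le\|tw_j\|+O(\min\{1,ks\})$ for every $j$, and thus $\Sigma\gtrsim k\|tw_1\|^2$. Together,

$$|\Phi(t)|\le\exp\big(-ck\|tw_1\|^2-c\min\{k,\,t^2k^3/N^2\}\big).$$

Now integrate over the intervals $|tw_1-l|\le\frac12$, for $l\in\mathbb Z$. The interval with $l=0$ contributes $O(k^{-1/2})$. Since $1/\delta\le N$, those with $1\le|l|\lesssim1/\delta$ contribute at most a constant times

$$k^{-1/2}\sum_l\big(e^{-ck}+e^{-cl^2k^3/N^2}\big)\lesssim k^{-1/2}\min\{1/\delta,\ Nk^{-3/2}\}.\tag{3}$$

Esseen's inequality [17] states that $\sup_z\mathbb P(z\le Z\le z+\delta)\lesssim\delta\int_{|t|\le1/\delta}|\Phi|$. This proves part 1.

For part 2, let $\psi(x)=(1-4x^2)\big(\sin(A'x)/(A'x)\big)^4$ with $A'$ a large constant. This function is integrable and at most the indicator of $(-\frac12,\frac12)$. Its Fourier transform is continuous and compactly supported, and $\hat\psi(0)>0$. If $zN^d$ is the midpoint of $J$, the probability in question is at least

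$$\mathbb E\,\psi\big((Z-z)/\delta\big)=\delta\int\hat\psi(\delta t)e^{-2\pi itz}\Phi(t)\,dt .$$

By (3), the range $|tw_1|>\frac12$ contributes $o(\delta k^{-1/2})$. On the remaining range $|\Phi(t)|\le e^{-ckt^2}$. Rescale $t$ by $\varsigma=\sqrt{\operatorname{Var}Z}\asymp\sqrt k$. The central limit theorem and dominated convergence give the value

$$(\delta/\varsigma)\big(\hat\psi(0)\varphi(z/\varsigma)+o(1)\big),$$

uniformly in $z$, where $\varphi$ is the normal density. Since $z/\varsigma$ is bounded in terms of $A$, part 2 follows. ∎

For the next two proofs, let $h$ be the denominator of $p$, and decompose

$$\frac{Y_{m+k}-Y_m}{q(m)}=S+E,\qquad S=\sum_{j=1}^k\xi_{m+j},\qquad E=\sum_{j=1}^k\varepsilon_j\xi_{m+j}.$$

Here $\varepsilon_j=q(m+j)/q(m)-1$, so $0\le\varepsilon_j\lesssim j/N$. Note that $S\in\frac1h\mathbb Z$ and $\sum\varepsilon_j^2\lesssim k^3/N^2$.

**Proof of Lemma 2.** Let $\pi_k$ be the $k$-th summand. Since $b\ge b^*$, we have $\delta\ge N^{-1/2}\ge\omega$ and $L\ge1$. So the terms $k=0,1$ can be ignored.

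Summing Lemma 1(1) gives $\sum\pi_k\lesssim(\delta N)^{1/3}+\delta\sqrt K$. This is the claim if $L=(\delta N)^{2/3}$. Otherwise $L=\delta/\omega$ and $a>0$. Then $\phi_k=(f(m+k)-f(m))/q(m)$ is monotone with increments of order $\omega$. By Lemma 1(1), the terms with $k>N^{2/3}$ sum to $O(\delta\sqrt K)$.

Let $2\le k\le N^{2/3}$, and put $s_k=\delta+k^{3/2}/N$ and $\rho_k=\operatorname{dist}(\phi_k,\frac1h\mathbb Z)$. We claim that

$$\pi_k\lesssim\frac{\delta}{\sqrt k\,s_k}\min\Big\{1,\frac{s_k^2}{\rho_k^2}\Big\}.\tag{4}$$

A visit at time $m+k$ implies $|S+E-\phi_k|\le C\delta$. Lemma 1(1) gives (4) without the minimum, which suffices if $\rho_k<2C\delta$.

If $\rho_k\ge2C\delta$, a visit forces $|E|\ge\rho_k/2$. Split the $k$ steps into two halves. One half must contribute at least $\rho_k/4$ to $E$ in absolute value. By Chebyshev's inequality this has probability $O(s_k^2/\rho_k^2)$. Condition on that half and apply Lemma 1(1) to the other. This proves (4).

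Now sum (4) over a dyadic block $J\le k<2J$, on which $s_k\asymp s_J$. Fix a small constant $c>0$.

- If $J\omega\le c$, then $\rho_k\asymp J\omega$. The block contributes $O(\sqrt J\min\{1,L/J\})$. These contributions sum to $O(\sqrt L)$.
- If $J\omega>c$, the numbers $\phi_k$ pass $O(J\omega)$ lattice points. Each lattice point contributes $O(1+s_J/\omega)=O(s_J/\omega)$ to the sum of the minima in (4). The block therefore contributes $O(\delta\sqrt J)$. These contributions sum to $O(\delta\sqrt K)$. ∎

**Proof of Lemma 3.** *Part 1.* During $2K$ steps the strip moves by $O(KN^{d-1/2})=O(\sqrt KN^d)$. By Lemma 1(2), the expected number of visits in $[N+K,N+2K]$ is at least a constant times $\delta\sqrt K$. By Lemma 2 and the strong Markov property, the expected number given at least one visit is $O(\delta\sqrt K)$. The hitting probability is the quotient of these two numbers.

*Part 2.* Widen the strip by $\delta N^d$ on both sides. By Lemma 1(1), the expected number of visits to the widened strip during $[(1+\eta)N,5N]$ is at most $C_\eta\delta\sqrt N$.

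Suppose that $Y_m\in B_m$ with $m\le4N$. Let $k\le cL$ be a positive multiple of $h$. Then $\mathbb P(S=0)\gtrsim k^{-1/2}$ by Stirling's formula. Given $S=0$, the $\xi_{m+j}$ are exchangeable with sum zero, so $\mathbb E[\xi_{m+i}\xi_{m+j}\mid S=0]\le0$ for $i\ne j$. Therefore

$$\mathbb E[E^2\mid S=0]\le\sum\varepsilon_j^2\lesssim c^3\delta^2 .$$

Meanwhile $f$ moves by $O(c\delta N^d)$, and the width of the strip does not decrease. For small $c$, the walk is thus in the widened strip at time $m+k$ with probability at least a constant times $k^{-1/2}$.

Counting also $k=0$, a visit to the strip entails at least a constant times $\sqrt L$ expected visits to the widened strip. The hitting probability is hence at most $C_\eta\delta\sqrt{N/L}$, and (1) finishes the proof. ∎

### A.2 Proofs for Termination on All Inputs

**Proof of Theorem 1.** Suppose that there is a wall or a critical band. It contains a strip with $b\ge b^*$. Fix an input and let $N_i=4^i$.

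The event $\{\liminf_i|X_{N_i}|\le1\}$ is a tail event. By the central limit theorem its probability is positive, and hence equal to one. Whenever $|X_{N_i}|\le2$ and $i$ is large, Lemma 3(1) applies with $K=N_i$, by (1). So the conditional probability of a visit in $[2N_i,3N_i]$ is bounded below infinitely often. By Lévy's conditional Borel–Cantelli lemma, the strip is visited almost surely.

Conversely, suppose that all bands are subcritical or far. There are $C,\epsilon>0$ such that, for every input and all $N\ge\max\{C,n_0,|y_0|\}$,

$$\mathbb P\big(\neg\mathcal G(n,Y_n)\text{ for some }n\ge2N\big)\le CN^{-\epsilon}.\tag{5}$$

For subcritical bands, sum Lemma 3(2) with $\eta=1$ over $N,2N,4N,\dots$. Far bands lie in $|y|\ge n^{\kappa+\epsilon}$ for small $\epsilon$, so Hoeffding's inequality applies to them.

For large $N$ the bound (5) is less than one. Hence one of the finitely many possible states at time $2N$ is an input on which the loop is not AST.

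The criterion is decidable because the types of the bands are computable. ∎

**Proof of Corollary 1.** If the loop is AST on all inputs, there is nothing to prove. Otherwise (5) holds, and we may take $C$ and $\epsilon$ rational. Then $\mathbb P(T=\infty)>0$ if and only if the computable rational number $\mathbb P(T\ge2N)$ exceeds $CN^{-\epsilon}$ for some admissible $N$. ∎

**Proof of Lemma 4.** Given $X_n=x$, we have

$$X_{n+1}-x=-\kappa x/n+O(|x|n^{-2})+q(n+1)\xi_{n+1}/\sigma_{n+1}.$$

The last term is centered, is $O(n^{-1/2})$, and has variance $2\kappa/n+O(n^{-2})$. On a unit neighborhood of $I$ we have $H_I^{(j)}(x)=O((1+|x|)^{\nu-j})$ for $j\le3$. Taylor's formula gives

$$\mathbb E H_I(X_{n+1})=H_I(x)+\tfrac\kappa n\big(H_I''(x)-xH_I'(x)\big)+O\big(n^{-3/2}(1+|x|)^\nu\big).$$

Now use (2) and expand $(n+1)^r$. ∎

**Proof of Theorem 2(1).** Fix $r<r'<\theta_-$. We choose a finite set $U$ of positions of supercritical strips that lie inside walls. Take the positions of all thin walls. Add a fine net in each thick wall, which comes close to its finite ends and reaches far towards its infinite ends. By the listed properties of $\nu$, we can arrange that $\kappa\nu(I)>r'$ for each component $I$ of $\mathbb R\setminus U$.

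Move the finite endpoints of each $I$ slightly outward, obtaining $I^+$ with $\kappa\nu(I^+)>r'$. Let $\Psi$ be a continuous function on $\mathbb R$ that is a positive multiple of $H_{I^+}$ on each $I$. Then $\Psi\asymp(1+|x|)^{\nu(I^+)}$ on $I$, and $\inf\Psi>0$. Put

$$V_n=n^{r'}\Psi(X_n)\mathbf 1_{T>n}.$$

Fix a small $\epsilon>0$, and let $n$ be large. There are two cases.

*Case $\operatorname{dist}(X_n,U)>n^{-\epsilon}$.* The next step stays in the same component. Lemma 4 gives $\mathbb E[V_{n+1}\mid\text{past}]\le V_n$.

*Case $|X_n-u|\le n^{-\epsilon}$ with $u\in U$.* Let $K=\lceil n^{1-2\epsilon}\rceil$. The strip at $u$ is supercritical, so $\delta^2K\ge L$ by (1) if $\epsilon$ is small. Its edge satisfies $f(n)/\sigma_n=u+O(n^{-\epsilon})$, so $|Y_n-f(n)|\lesssim\sqrt Kn^d$. By Lemma 3(1), the loop stops within $2K$ steps with probability at least $c>0$.

Moreover, $X_{n+2K}-X_n\to0$ in every $L^j$, uniformly in this case. Since $\Psi$ is continuous and has polynomial growth, $\mathbb E|\Psi(X_{n+2K})-\Psi(X_n)|\to0$. Therefore

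$$\mathbb E[V_{n+2K}\mid\text{past}]\le(1-c+o(1))V_n\le V_n .$$

Start at a large time, and advance by $1$ or by $2K$ steps according to the case. Along the resulting stopping times, $V$ is a supermartingale. For large $n$, the first of these times that is at least $n$ is at most $2n$. Optional stopping gives $\mathbb P(T>2n)=O(n^{-r'})$ for each input. Hence $\mathbb E(T^r)<\infty$. ∎

**Proof of Theorem 2(2).** If $\theta_+=0$, there is no wall and no critical band, and Theorem 1 applies. So let $\theta=\theta_+\in(0,\infty)$. Let $I$ be a component attaining the minimum, and put $\nu=\nu(I)=\theta/\kappa$. Assume for a contradiction that $\mathbb E(T^\theta)<\infty$ on all inputs.

Choose $x_0\in I$ that is not the position of a band. Consider inputs $(N,y_0)$ with $N\to\infty$ and $X_N\to x_0$. Take $0<\epsilon<\frac12$ small, and smaller than the exponents $\epsilon_0$ of all subcritical bands. Put

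$$I_n=\{x\in I:\operatorname{dist}(x,\partial I)>n^{-\epsilon},\ |x|<\log n\}.$$

By the Puiseux expansions, for large $n$ the set $\sigma_nI_n$ meets only subcritical bands. Let $\tau$ be the first $n\ge N$ such that $X_n\notin I_n$ or $Y_n$ lies in a subcritical band. Then $\tau\le T$.

Fix $0<\epsilon'<\min\{\epsilon,\theta\}$, and enlarge $I$ slightly to $I^+$ with $\kappa\nu(I^+)>\theta-\epsilon'$. By Lemma 4, the process $n^{\theta-\epsilon'}H_{I^+}(X_n)$ stopped at $\tau$ is a positive supermartingale. Hence, uniformly in large $N$,

$$\mathbb P(\tau>n)\lesssim(N/n)^{\theta-\epsilon'}.\tag{6}$$

Let $M_n=n^\theta H_I(X_n)$. For $n\le\tau$ we have $|M_n|\lesssim\tau^\theta+\sup_{j\le\tau}|Y_j|^\nu$. Burkholder's inequality [6, Theorem 21.1] applies for every $\nu>0$. It bounds the $\nu$-th moment of the maximum of a martingale by a constant times the sum of two terms: the $(\nu/2)$-th moment of its predictable quadratic variation, and the $\nu$-th moment of its largest jump. For the walk stopped at $\tau$, both terms are $O(\mathbb E\tau^{\kappa\nu})$, which is finite by assumption.

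Dominated convergence, Lemma 4 with $r=\theta$, and (6) now give

$$|\mathbb EM_\tau-M_N|\lesssim\sum_{n\ge N}n^{\theta-3/2}(\log n)^\nu\,\mathbb P(\tau>n)=o(N^\theta).$$

We show that $\mathbb E|M_\tau|=o(N^\theta)$. This contradicts $M_N\sim H_I(x_0)N^\theta$. There are three ways of stopping.

- *Near a finite endpoint of $I$.* Here $|H_I(X_\tau)|\lesssim\tau^{-\epsilon}$. The contribution is $O(\mathbb E\tau^{\theta-\epsilon})=o(N^\theta)$ by (6).
- *With $|X_\tau|\ge\log\tau$.* By Hoeffding's inequality this happens at time $n$ with probability $O(e^{-c\log^2n})$. The contribution is $o(1)$.
- *In a subcritical band.* Here $|M_\tau|\lesssim\tau^\theta$. By Kolmogorov's inequality and the choice of $x_0$, this happens before time $(1+\eta)N$ with probability $O(\eta)$, for small $\eta$. By Lemma 3(2), it therefore happens before time $2N$ with probability $o(1)$. By (6) and Lemma 3(2), it happens during $[2^{j+1}N,2^{j+2}N]$ with probability $O(2^{-j(\theta-\epsilon')}(2^jN)^{-\epsilon})$. Summing over $j\ge0$, the total contribution is $o(N^\theta)$. ∎

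**Proof of Lemma 5.** Equation (2) has the even and odd solutions

$$e_0(x)={}_1F_1\big(-\tfrac\nu2;\tfrac12;\tfrac{x^2}2\big),\qquad e_1(x)=x\,{}_1F_1\big(\tfrac{1-\nu}2;\tfrac32;\tfrac{x^2}2\big).$$

Put $\Delta(x,y)=e_0(x)e_1(y)-e_1(x)e_0(y)$. We must show that $\Delta(u,v)\ne0$ for distinct real algebraic $u,v$. We use two published results.

- (Beukers [2, Corollary 1.4].) Suppose that a vector of E-functions solves a linear differential system over $\overline{\mathbb Q}[z,1/z]$, and that its entries are linearly independent over $\overline{\mathbb Q}(z)$. Then their values at any nonzero algebraic point are linearly independent over $\overline{\mathbb Q}$, and in particular nonzero.
- (Kovacic [13].) For $\nu\notin\mathbb Z$, Weber's equation $F''=(x^2/4-\nu-\frac12)F$ has no nonzero Liouvillian solution. Its differential Galois group over $\mathbb C(x)$ is thus $\mathrm{SL}_2(\mathbb C)$.

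The series ${}_1F_1$ with rational parameters are E-functions. E-functions are closed under sums, products, derivatives and algebraic rescaling of the argument.

Equation (2) arises from Weber's equation by $H=e^{x^2/4}F$, which does not affect irreducibility. The entries of a nonzero solution of an irreducible system are linearly independent over the rational functions, since their relations form a differential submodule. So Beukers' theorem applies to $(e_0,e_0'/x)$ and to $(e_1/x,e_1')$, as functions of $z=x^2$. Hence $e_0$ and $e_1$ have no nonzero algebraic zeros. This settles the cases $uv=0$ and $u=-v$, since $\Delta(0,v)=e_1(v)$ and $\Delta(-v,v)=2e_0(v)e_1(v)$.

Now let $uv\ne0$ and $u^2\ne v^2$. Consider the two Weber equations in $t$ obtained by putting $x=ut$ and $x=vt$. Their joint Galois group $\Gamma\subseteq\mathrm{SL}_2\times\mathrm{SL}_2$ projects onto both factors.

If $\Gamma$ were a proper subgroup, Goursat's lemma would show that both projections of its Lie algebra onto $\mathfrak{sl}_2$ are isomorphisms. The two adjoint representations of $\Gamma$ would then be isomorphic. So the symmetric squares of the two equations would be equivalent over $\mathbb C(t)$. But as $t\to+\infty$, their fastest solutions grow like $e^{u^2t^2/2}$ and $e^{v^2t^2/2}$, up to powers of $t$. This is a contradiction.

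Thus $\Gamma=\mathrm{SL}_2\times\mathrm{SL}_2$, and the tensor product of the two equations is irreducible. The same holds for the two corresponding copies of (2). The four functions

$$(\partial_x^i\partial_y^j\Delta)(ut,vt),\qquad i,j\in\{0,1\},$$

form a nonzero solution of that tensor product. They are therefore linearly independent over $\mathbb C(t)$.

The two functions with $i=j$ are odd in $t$, and the other two are even. After dividing the odd ones by $t$, we have four E-functions of $z=t^2$ that satisfy a system over $\overline{\mathbb Q}[z,1/z]$. Beukers' theorem at $z=1$ gives $\Delta(u,v)\neq0$. ∎

**Proof of Theorem 3.** Compute the cells, whose finite endpoints are algebraic. Put $\nu_0=2/(2d+1)\in(0,1)$. By Theorem 2, we must decide for each cell $I$ whether $\nu(I)>\nu_0$. For $I=\mathbb R$ this fails.

Let $I=(u,v)$ be bounded. Let $F$ solve (2) with $\nu=\nu_0$, $F(u)=0$ and $F'(u)=1$. By Sturm's theorem, $\nu(I)>\nu_0$ if and only if $F>0$ on $(u,v]$. The zeros of $F$ are simple, and $F(v)\ne0$ by Lemma 5. So either $F>0$ on $(u,v]$, or $F$ takes a negative value there. Interval arithmetic on $F$ and $F'$ eventually certifies one of the two alternatives. This procedure is uniform in $d$.

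Let $I=(u,\infty)$; left half-lines are symmetric. Then $\nu(I)>\nu_0$ if and only if $u>u_d$, where $u_d$ is the largest real zero of $D_{\nu_0}$. This is a computable real number that depends only on $d$. If it is transcendental, numerical comparison with $u$ always terminates. If it is algebraic, an algorithm that contains its minimal polynomial and an isolating interval makes the comparison exactly. ∎

### A.3 Proofs for Termination on One Input

**Proof of Lemma 6.** Write $E_w\in\mathbb Z[n]$ for the effect of $w$. We have

$$E_{100}=0,\qquad E_{110}=q(n+2),\qquad E_{000}=-q(n+1),\qquad E_{ww'}(n)=E_w(n)+E_{w'}(n+|w|).$$

We show by downward induction on $r=d,\dots,1$ that there are two words whose effects have degree $r$ and leading coefficients of opposite signs. For $r=d$, take $110$ and $000$.

Given such words, repeat each of them to obtain $w_+$ and $w_-$ with leading coefficients $\pm\lambda$, where $\lambda$ is as large as desired. If $r=1$, we are done.

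If $r\ge2$, consider $w_+(100)^jw_-$ and $w_-(100)^jw_+$. In their effects the terms of degree $r$ cancel. The coefficients of $n^{r-1}$ are $-3jr\lambda+O(1)$ and $3jr\lambda+O(1)$. For large $j$ these have opposite signs. ∎

**Proof of Lemma 7.** Distinct elements of $\mathcal F'$ differ by a nonconstant integer polynomial. Their values thus differ by at least $n-O(1)$, so the tubes are disjoint.

If the letter $e$ leads from the tube of $F$ to that of $F'$, then $|F(n-1)+eq(n)-F'(n)|\le n/2$. Only finitely many integer polynomials occur on the left. For large $n$ the polynomial must therefore be constant, and this constant is the change in $\alpha$. Let $R_0$ be $\lambda$ plus the largest absolute value of all constant polynomials of this form.

Level $i$ of track A is $P+i\gamma n^d+O(n^{d-1})$. A letter that departs from the cycle leads to a curve $P+j\gamma n^d+O(n^{d-1})$ with $j\in\{-1,3,4\}$. On track B, subtract $\lambda n$ from both expressions. For $i\in\{0,1,2\}$ we have $1\le|j-i|\le4$, and $\lambda>4\gamma$. So the new curve differs from every track curve by a nonconstant polynomial.

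A letter that follows the cycle keeps $\alpha$ on A and increases it by $\lambda$ on B. The statements about $\beta$ follow. ∎

**Proof of Lemma 8.** *Suppose that $x$ is live.* We claim that each reachable state that satisfies the guard has one of the following forms, for some live $z$.

- (a) It is in a tube of $\mathcal F$, within distance $R$ of a gate of $z$.
- (b) It is on track A, with $|\alpha-Mz|\le R+R_0$.
- (c) It is on track B, with $|\beta-\zeta(z)|\le R+R_0$.

The input has form (b). Consider a step from such a state to another state that satisfies the guard. By the choice of $K$, the new state is not in the free region. So it lies in a tube, and Lemma 7 applies.

Suppose that the new state is within distance $R$ of a gate of some $z'$. Then, for a live $z$, this gate has first coordinate within $2R+2R_0<M$ of $Mz$, or second coordinate within that distance of $\zeta(z)$. Distinct values of either coordinate of gates differ by at least $M$, so equality holds.

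Hence $z'=z$, or else $z'$ has a non-halting residue and $\chi(z')=z$. In both cases $z'$ is live. This excludes (G3) and gives form (a).

Otherwise the new state is on a track. After a state of form (a), it has form (b) or (c), because $z$ and $\chi(z)$ are both live. After a state of form (b) or (c), it has the same form by Lemma 7. This proves the claim.

Thus $|y-P(n)|=O(n^d)$ as long as the loop runs. Each letter $1$ increases $y-P(n)$ by $(2\gamma+o(1))n^d$. A fixed number of consecutive letters $1$ therefore stops the loop from every reachable state, and the runtime has an exponential tail.

*Suppose that $x$ is not live.* We construct a run into the free region. Say that a state *represents* $z$ if it is on level $0$ of track A with $|\alpha-Mz|\le R_1$ and $\beta\le\zeta(z)$. The input represents $x$.

From a state that represents $z$, repeat $100$ until $\beta\ge\zeta(z)$. The overshoot is at most $3\lambda$. If $z$ has a non-halting residue, continue as follows.

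1. Read $w_-$. The run stays within distance $R$ of $\mathsf g_z$. It ends on level $0$ of B, with $|\beta-\zeta(z)|\le R_1$ and $\alpha\le Mz+R\le M\chi(z)$.
2. Repeat $100$ until $\alpha\ge M\chi(z)$.
3. Read $w_+$. The run stays within distance $R$ of $\mathsf g'_z$. It ends on level $0$ of A, with $|\alpha-M\chi(z)|\le R_1$ and $\beta\le\zeta(z)+R\le\zeta(\chi(z))$.

The last state represents $\chi(z)$. From the arrival at $\mathsf g_z$ until the arrival at $\mathsf g_{\chi(z)}$, we have $0\le\alpha\le M\bar rz+R$ and $\beta\ge\zeta(z)-R$. Since $\lambda n=\alpha+\beta$, the choice of $M'$ gives $\alpha\le n/4$ for large $z$. So the run stays in the tubes, and the guard holds by (G1) and (G2).

Eventually $z$ has a halting residue. At $\mathsf g_z$ we then read $1^s$, which (G3) permits, and reach the free region. This finite run has positive probability.

From there, consider $y-P(n)-Kn^d$ with the guard ignored. Its increments are $O(n^d)$ and have mean $(3p-1)\gamma n^d+O(n^{d-1})$. Since $p\ge\frac12$, it tends to infinity almost surely, by Hoeffding's inequality. So there is $n_1$ such that, with positive probability, it is nonnegative from time $n_1$ on.

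Replace all remaining letters before time $n_1$ by $1$. This only increases $y$, and it keeps the run in the free region until time $n_1$. Hence the loop runs forever with positive probability. ∎

**Proof of Theorem 4.** We first express the guard by one polynomial. For each residue $i$, the gates $\mathsf g_{mt+i}$ lie on a line with direction $(Mm,M')$, and the gates $\mathsf g'_{mt+i}$ lie on a line with direction $(Mmr_i,M')$. Both directions are primitive integer vectors, because $M'$ is a large prime. So the integer points of these lines with large $\beta$ are exactly the gates.

Consequently (G2) and (G3) are finite unions of conditions of the form "$(\alpha,\beta)+\mathbf e$ lies on one of these lines", with $\mathbf e\in\mathbb Z^2$. Each condition reads $y=F(n)+c_1n+c_2$ with $c_1,c_2$ rational. We have $0<c_1<\frac18$, so for large $n$ such a state lies in the tube of $F$ automatically.

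Polynomials are eventually ordered. After merging overlaps, the guard for large $n$ is therefore a union of intervals

$$[f_1,g_1],\ \dots,\ [f_{k-1},g_{k-1}],\ [f_k,\infty),$$

with endpoints in $\mathbb Q[n]$ and $f_j\le g_j<f_{j+1}$. Let $1/(3\eta)$ be a common denominator of all their coefficients, and put

$$G=(y-f_k+\eta)\prod_{j<k}(y-f_j+\eta)(y-g_j-\eta).$$

At integer states with large $n$, the value of $G$ is nonzero, and it is positive exactly when the guard holds. Undoing the change of coordinates keeps $G$ polynomial. By Lemma 8, the loop is AST on the input associated with $x$ if and only if it is PAST there, if and only if $x$ is live. Together with Corollary 1, this proves part 1.

For part 2, let $(n^*,y^*)$ be the input associated with $x$, and scale $G$ to have integer coefficients. Put

$$G_x=\big(2+2(y-y^*)^2\big)\,G\prod_{j=0}^{n^*}(n-j)^2+1-2(y-y^*)^2 .$$

At integer states with $n\le n^*$, it is positive exactly when $y=y^*$. At integer states with $n>n^*$, it has the sign of $G$.

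Started at $(0,y^*)$, the loop with guard $G_x>0$ either stops by time $n^*$ or reaches $(n^*,y^*)$. The second alternative has positive probability. So this loop is AST, and likewise PAST, if and only if $x$ is live. A translation of $y$ moves its initial value to the prescribed $y_0$. ∎
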